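# Acceleration Costs a Factor √d in Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to lower-order factors, how stable an accelerated method for parallel stochastic convex optimization can be in high dimension. Stability is the Lipschitz constant of the map from the initial point to the law of the output, measured in Wasserstein distance. Minibatch SGD has constant 1, whereas Nesterov's method can have a constant exponential in the runtime.

We identify a threshold at $\sqrt d$. Randomizing a single anchor point gives the minimax convergence rate with stability $O(\sqrt d)$. Conversely, in high dimension, an algorithm with bounded iterates and stability $d^{1/2-\gamma}$ attains linear speedup only where Minibatch SGD does, up to logarithms. This holds for adaptive and randomized algorithms with unlimited communication. Gradient noise is essential to the threshold: with exact gradients, stability 2 is compatible with the rate $O(\log^2 d/T^2)$.

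The lower bound builds a chain of amplifiers into a convex objective. The algorithm's own long steps drive the chain, and the noise conceals it.

## 1 Introduction

Many guarantees for gradient methods rest on one property: two runs that start close together remain close. It controls the drift between workers in Federated Averaging (FedAvg), and it underlies generalization bounds for SGD [Hardt et al., 2016].

Yuan and Ma [2020] identified this property as the main obstacle to accelerating FedAvg. They proved that Nesterov's method can magnify a small change of the initial point exponentially. Their algorithm FedAc gives up part of its acceleration to limit this growth. Attia and Koren [2021] extended the counterexample and asked whether some other optimal method is polynomially stable. These negative results concern particular recursions, so they leave open whether acceleration itself is responsible.

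We study this question for general algorithms with $M$ workers and parallel runtime $T$ in dimension $d$. Our main result is a **lower bound for every algorithm with bounded iterates**. Suppose an algorithm attains the statistical error $1/\sqrt{MT}$ when this is below $1/T$ by a sufficient polylogarithmic factor. Then it magnifies some perturbation by $d^{1/2-\gamma}/\mathrm{poly}(MT)$, for any fixed $\gamma>0$ (Theorem 2 and Corollary 3). The bound holds however the randomness of the two runs is coupled.

**The exponent 1/2 is optimal.** A simple method, RandAc, attains the minimax rate with stability $O(\sqrt d)$ at all perturbation sizes (Theorem 1). The number of workers that can be used efficiently therefore jumps from $T$ to $T^3$ as the permitted instability crosses $\sqrt d$.

**With exact gradients, acceleration and stability are compatible.** The same method is then nearly nonexpansive, at the price of a factor $\log d$ in runtime.

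**Table 1: Summary of results.** We take $L=\sigma=D=1$ in the noisy rows and omit constants. The second row also omits polylogarithmic factors and assumes $d\ge (MT)^{C/\gamma}$.

| Gradients | Algorithm | Stability | Error | Linear speedup for | Reference |
|---|---|---|---|---|---|
| noisy | Minibatch SGD | $1$ | $\frac1T+\frac1{\sqrt{MT}}$ | $M\le T$ | Dekel et al. [2012] |
| | any bounded algorithm | $\le d^{1/2-\gamma}$ | – | only $M\le T$ | **Corollary 3** |
| | RandAc | $\sqrt d$ | $\frac1{T^2}+\frac1{\sqrt{MT}}$ | $M\le T^3$ | **Theorem 1** |
| exact | Nesterov's method | $e^{\Theta(T)}$ | $\frac1{T^2}$ | – | Attia and Koren [2021] |
| | RandAc | $2$ | $\frac{\log^2 d}{T^2}$ | – | **Theorem 1** |

### 1.1 Related work

Chen et al. [2018] derived polynomial tradeoffs between convergence and uniform stability from statistical lower bounds. Exponential instability is known for Nesterov's method [Yuan and Ma, 2020; Attia and Koren, 2021] and for mirror descent [Vansover-Hager et al., 2026]. Lei et al. [2026] and Wu [2026] give parameter ranges in which stochastic momentum is stable. Assran and Rabbat [2020] showed that randomly varying sample curvature can make Nesterov's method diverge. Our single-worker construction uses the same mechanism.

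Attia and Koren [2022] and Zhang et al. [2023] stabilize acceleration by solving a regularized problem accurately. They fix a perturbation size $\delta$ in advance and pay a factor $\log(1/\delta)$. RandAc also randomizes the center of the regularizer, as in objective perturbation [Chaudhuri et al., 2011] and randomized smoothing [Duchi et al., 2012]. This handles all $\delta$ at once. Kumabe and Yoshida [2023] studied Wasserstein-Lipschitz graph algorithms, and Ullah et al. [2021] made accelerated SGD stable in total variation by adding noise.

The optimal rate without a stability constraint is due to Lan [2012], with the parallel lower bound in Woodworth et al. [2018]. Our proof borrows residual polynomials [Nemirovski and Yudin, 1983], the reduction of adaptive algorithms by random rotation (compare Chewi et al. [2023]), and Cauchy projections for $\ell_1$ norms [Indyk, 2006].

## 2 Preliminaries

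### 2.1 Assumptions

In step $t\in[T]$, each of $M$ workers chooses a point $w\in\mathbb R^d$ and receives $\nabla f(w;\xi)$ for an independent sample $\xi\sim\mathcal D_t$.

**Assumption 1.**

- (a) Every $f(\cdot;\xi)$ is convex and $L$-smooth.
- (b) $\mathbb E_{\mathcal D_t}f(\cdot;\xi)=F$ for every $t$, and $F$ has a minimizer.
- (c) $\mathbb E_{\mathcal D_t}\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$ for all $w$ and $t$.

Part (a) is the usual condition under which SGD is nonexpansive. The objective is fixed, but the law of the noise may change between steps.

An initial point $w_0$ is *admissible* if it lies within distance $D$ of a minimizer. An algorithm chooses its queries and output $\hat w$ as arbitrary measurable functions of $w_0$, a random seed, and all responses from earlier steps. The following definitions range over all instances and admissible initial points.

- The algorithm has *error* $\varepsilon$ if $\mathbb EF(\hat w)-F^*\le\varepsilon$.
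- It is *$\rho$-bounded* if $\mathbb E\max_x\|x-w_0\|\le\rho D$, where $x$ ranges over its queries and output.
- Its *stability* is
$$\mathrm{Stab}=\sup_{w_0\ne u_0}\frac{W_1\big(\mathrm{Law}(\hat w\mid w_0),\mathrm{Law}(\hat w\mid u_0)\big)}{\|w_0-u_0\|}.$$

Since $W_1$ uses the best coupling, a lower bound on Stab also applies to pathwise and shared-seed stability.

For example, take Minibatch SGD with $\eta=\min\{1/L,\ D\sqrt{M/T}/\sigma\}$. It has $\mathrm{Stab}\le1$. It is also 4-bounded, by Ville's inequality for the supermartingale $\|w_t-w^*\|^2+(T-t)\eta^2\sigma^2/M$.

### 2.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|G\|_\infty$ for the largest $\ell_1$ norm of a row of $G$. The all-ones vector is $\mathbf 1$, and $W_p$ is the $p$-Wasserstein distance. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Main results

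### 3.1 Main algorithm: Randomly Anchored Accelerated SGD (RandAc)

RandAc regularizes toward a random point near $w_0$. It then solves the regularized problem by restarting the accelerated method AC-SA of Lan [2012].

**Algorithm 1: RandAc$(\varepsilon,J)$**

1. Let $a=D/\sqrt d$. Draw $Z\in\mathbb R^d$ with independent coordinates of density $a^{-1}\cos^2(\pi z/2a)$ on $[-a,a]$. Set $c=w_0+Z$.
2. Let $\lambda=\varepsilon/(4D^2)$ and $F_c(w)=F(w)+\frac\lambda2\|w-c\|^2$. Set $\hat w_0=c$.
3. For $j=0,\dots,J-1$, obtain $\hat w_{j+1}$ by running AC-SA from $\hat w_j$ on $F_c$ over the ball $B(c,2D)$. Use $R_0=\lceil C\sqrt{LD^2/\varepsilon}\rceil$ iterations, each averaging $K_j=\max\{1,\lceil C4^j\sigma^2D^2/(MR_0\varepsilon^2)\rceil\}$ gradients per worker.
4. Return $\hat w=\hat w_J$.

### 3.2 Convergence and stability of RandAc

**Theorem 1.** Assume Assumption 1, and let $\varepsilon\le LD^2$ and $J\ge1$. Then RandAc is 3-bounded and has error $\varepsilon$. It uses $O(J\sqrt{LD^2/\varepsilon})$ synchronization rounds and runtime
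$$T=O\Big(J\sqrt{\frac{LD^2}{\varepsilon}}+\frac{4^J\sigma^2D^2}{M\varepsilon^2}\Big).$$

- (a) Its stability is at most $1+2\pi\sqrt d\,2^{-J}$.
- (b) If $\sigma=0$ and $\mathcal N(0,\frac{\varepsilon}{2Ld}I)$ is added to the output, the error is still at most $\varepsilon$. The stability measured in $W_2$ is then at most $(1+2\pi\sqrt d\,2^{-J})\exp(4^{1-J}dLD^2/\varepsilon)$.

**Remark.** The choice $J=1$ gives the optimal rate $O(LD^2/T^2+\sigma D/\sqrt{MT})$ with stability $O(\sqrt d)$. For $\sigma=0$, the choice $J=\lceil\log_2(2\pi\sqrt d)\rceil$ gives stability 2 and rate $O(LD^2\log^2(2d)/T^2)$.

### 3.3 Instability of accelerated algorithms

We write the error as $LD^2/(AT)$, so $A$ is the factor gained over gradient descent. Full acceleration corresponds to $A\asymp T$.

**Theorem 2.** There are absolute constants $c_0,C_0>0$ with the following property. Let $1\le A\le T$, $\rho\ge1$, $\varepsilon=LD^2/(AT)$ and $\sigma\ge\varepsilon\sqrt{MT}/(\rho D)$. Let $m\ge1$ be an integer such that
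$$d\ \ge\ A^{2m}\,\big[MT\,(2\rho m\log(eT))^m\big]^{C_0}.$$
Then every $\rho$-bounded algorithm with error $\varepsilon$ satisfies
$$\mathrm{Stab}\ \ge\ \Big(\frac{c_0A}{m^3\log(eT)}\Big)^m .$$
This remains true if the instances are restricted to

- (a) additive Gaussian noise whose covariance depends only on the step, or
- (b) identically distributed samples, when $M=1$.

Taking $m$ as large as the dimension allows gives the threshold.

**Corollary 3.** Let $\gamma\in(0,1)$, $\rho\ge1$ and $d\ge8$, and suppose that
$$T(\rho\log d)^{C/\gamma}\le M(LD/\sigma)^2\le T^3 .$$
Every $\rho$-bounded algorithm with error $\rho\,\sigma D/\sqrt{MT}$ has $\mathrm{Stab}\ge d^{(1-\gamma)/2}/(MT)^{C}$.

**Remark.** Take $M=1$, $\sigma=LD/T^{3/2}$, and constant $\rho$ and $m$. Theorem 2 shows that every bounded method with the optimal stochastic rate has $\mathrm{Stab}\ge T^{m-o(1)}$ in dimension $T^{O(m)}$. For such methods the question of Attia and Koren [2021] has a negative answer: no dimension-free polynomial bound exists. If dependence on $d$ is allowed, Theorem 1 gives a positive answer for Wasserstein stability.

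## 4 Proof sketch

Theorem 1 compares the output with the exact proximal point, which is nonexpansive. The random anchor smooths the remainder. We sketch Theorem 2(a), taking $L,D\asymp1$ and ignoring logarithms and $\rho$.

**Step 1: reducing to response matrices.** After a random rotation, each query is a linear combination of earlier gradients and Gaussian vectors. The coefficients depend on the responses only through inner products. Along a direction of curvature $h$, they define a matrix $G(h)$ that maps gradient perturbations to query displacements.

**Step 2: bounding the responses from both sides.** We give the objective curvatures $h_1,\dots,h_m\approx\varepsilon$. Accuracy forces the output entry of $G(h_m)\cdots G(h_1)\mathbf 1$ to have magnitude at least $\varepsilon^{-m}$. On the other hand, the iterates stay bounded under noise, so $\|G(h_k)\|_\infty\lesssim1/\varepsilon$.

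**Step 3: building a relay.** We add a small term that passes a displacement from curvature $h_{k-1}$ to curvature $h_k$. The noise absorbed by a query acts as a clock, which makes the transfer one-way. The coupling strength is shared among $T$ clock values, so each stage gains $1/(\varepsilon T)\approx A$. Cauchy weights achieve this gain however the algorithm distributes its long steps.

**Step 4: hiding the relay.** The algorithm cannot detect the relay while its forces are small compared with the noise. The algorithm's own randomness moves any fixed direction by only about $d^{-1/2}$, too little to trigger the relay. A perturbation just above this scale triggers it and grows to nearly the noise scale.

## 5 Conclusions

For bounded stochastic first-order methods in high dimension, the instability needed for acceleration at the statistical rate is $d^{1/2-o(1)}$. With exact gradients, randomization reduces it to a constant at logarithmic cost.

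Several questions remain open. Our bounds match only up to $\mathrm{poly}(MT)\,d^{o(1)}$, and the lower bound concerns runtime rather than synchronization rounds. For $M>1$ it uses noise whose covariance changes between steps. We have not determined whether boundedness can be dropped, or whether the factor $\log d$ is necessary with exact gradients.

---

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Corollary 3. Appendix C contains a helper lemma.

## A Analysis of RandAc

We use the following guarantee for AC-SA [Lan, 2012; Ghadimi and Lan, 2012]. Let $G$ be convex and $L'$-smooth on a closed convex set, with minimizer $x^*$. Suppose the gradient estimates are conditionally unbiased with conditional variance at most $v^2$. For any step parameter $\gamma\ge2L'$, the method stays in the set, and after $R_0$ iterations from $x_0$ its expected gap is at most
$$C\big(\gamma\|x_0-x^*\|^2/R_0^2+v^2R_0/\gamma\big).$$

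*Proof of Theorem 1.* Let $P(c)$ be the minimizer of $F_c$. The proximal map $P$ is 1-Lipschitz. The anchor is within $2D$ of a minimizer of $F$, so $\|P(c)-c\|\le2D$ and $\min F_c\le F^*+2\lambda D^2$.

Condition on $c$ and let $r_j=2^{1-j}D$. Suppose that $\mathbb E\|\hat w_j-P(c)\|^2\le r_j^2$. In stage $j$, put $v^2=\sigma^2/(MK_j)$ and $\gamma=2(L+\lambda)+vR_0^{3/2}/r_j$. The expected gap is at most
$$C\big(Lr_j^2/R_0^2+vr_j/\sqrt{R_0}\big)\le\lambda r_{j+1}^2/2,$$
and strong convexity continues the induction. With $r=r_J\le D$, we obtain
$$\mathbb E\big[\|\hat w-P(c)\|^2\mid c\big]\le r^2,\qquad \mathbb EF(\hat w)-F^*\le\tfrac52\lambda D^2=\tfrac58\varepsilon .$$
The claims on runtime, rounds and boundedness follow from the construction.

For a unit vector $e$, let $\mathsf s$ be the derivative of the log-density of $c$ as $w_0$ moves along $e$. Direct integration gives $\mathbb E\,\mathsf s^2=\pi^2d/D^2$. Admissible points form a convex set, so we may integrate along segments.

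(a) For 1-Lipschitz $\psi$, write $\mathbb E\psi(\hat w)=\mathbb E\psi(P(c))+\mathbb E\,\vartheta(c)$. The function $\vartheta$ does not depend on $w_0$, and $|\vartheta|\le r$. The first term is 1-Lipschitz in $w_0$. The second has directional derivative at most $r\,\mathbb E|\mathsf s|\le\pi\sqrt d\,r/D$. Kantorovich duality gives the claim.

(b) Now $\hat w$ is a function of $c$ with $\|\hat w-P(c)\|\le r$. Let $b^2=\varepsilon/(2Ld)$ and $Y=\hat w+\mathcal N(0,b^2I)$. By smoothness, the noise adds at most $\varepsilon/4$ to the error.

For $\psi\in C_c^\infty$, let $\Psi$ be its convolution with this Gaussian. Cauchy–Schwarz with the Gaussian likelihood ratio gives, for $\|z\|\le r$,
$$\|\nabla\Psi(\hat w+z)\|\le e^{r^2/2b^2}\,\mathbb E\big[\|\nabla\psi(Y)\|^2\mid c\big]^{1/2}.$$
Applying the decomposition in (a) to $\Psi$ yields
$$|\partial_e\mathbb E\psi(Y)|\le e^{r^2/2b^2}(1+\pi\sqrt d\,r/D)\,\big(\mathbb E\|\nabla\psi(Y)\|^2\big)^{1/2}.$$
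By the Riesz representation theorem, the law of $Y$ solves a continuity equation whose velocity has $L^2$ norm at most $e^{r^2/2b^2}(1+\pi\sqrt d\,r/D)$. This norm bounds the speed of the curve in $W_2$ [Ambrosio et al., 2008, Theorem 8.3.1]. ∎

## B Instability of accelerated algorithms

### B.1 Construction and main lemmas

On $F\equiv0$, boundedness gives $\mathrm{Stab}\ge1$. We may therefore assume that the bound in Theorem 2 exceeds 1. Rescale so that $D=1$ and $L=10$, and let $N=MT$.

**Parameters.** Put
$$h_0=0,\qquad h_k=2^{17}m\varepsilon k^2\ \ (k\in[m]),\qquad h_{m+1}=1,\qquad n=\lceil CN^{11}\rceil,$$
$$\varsigma^2=\frac{\varepsilon^2N}{2(m+2)\rho^2n},\qquad Q=\frac{200\rho\sqrt N}{\varsigma\sqrt n},\qquad \Gamma=\frac QT,\qquad Z_0=\tfrac12\big(e^4h_mT\log(e^2T)\big)^{-m}.$$
Then $\Gamma=20\rho^2\sqrt{2(m+2)}\,A\ge1$. For small $c_0$ we also have $m\le T$, $h_m\le1$ and $Z_0\ge1$.

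Let $S=[N(2\rho m\log(eT))^m]^{C_0/142}$. For large $C_0$, the number $S$ exceeds any given absolute constant and each of
$$N,\quad n,\quad \rho,\quad Q,\quad 1/\varsigma,\quad e^{2m},\quad (\Gamma/A)^m,\quad \Gamma^m/Z_0 .$$
Define
$$\delta=S^{-40}\Gamma^{-m},\qquad \iota=S^{-12}\delta,\qquad a_k=S^7\Gamma^k\delta .$$
Thus $a_m=S^{-33}$, and the hypothesis on $d$ gives $S^{18}/\sqrt d\le\iota$.

**Base objective.** Split $\mathbb R^d$ into orthogonal blocks $0,\dots,m+1$. Block $k\le m$ is $X_k\oplus E_k\oplus Y_k$. Block $m+1$ is $X_{m+1}\oplus U$, where $U=U_1\oplus\dots\oplus U_T$.

Each $E_k$ and $U_t$ has dimension $n$, and $\dim X_k\ge d/(2m+4)$. The space $Y_k$ has orthonormal basis $e_{k,i,j}$, $0\le i<j\le T+1$.

For $k\in[m]$, fix $x_k^*\in X_k$ of norm $1/(4k)$. Put $x^*=\sum_kx_k^*$, so that $\|x^*\|<1/2$. Let $F_0$ be the quadratic with minimum value 0 at $x^*$ and Hessian $h_kI$ on block $k$.

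**Noise.** In step $t$ we add $\mathcal N(0,\varsigma^2I)$ on $E_0\oplus\dots\oplus E_m\oplus U_t$. Its variance is at most $\sigma^2/2$.

**Clock.** Let $u_j(x)$ be the norm of the projection of $x$ on $U_j\oplus\dots\oplus U_T$. Draw $\tau$ uniformly from $[S^{-25},2S^{-25}]$. The *depth* of $x$ is $1+\#\{j:u_j(x)>\tau\}$. Call $x$ *marginal* if some $u_j(x)$ lies in $[\tau,\tau+S^{-28}]$.

Let $\chi$ increase smoothly from 0 to 1 on that interval, with $|\chi'|\le CS^{28}$ and $|\chi''|\le CS^{56}$. With the convention $\chi(u_0)=1$, define
$$q_j(x)=S^{-31}-(S^{-31}-2\iota)\big(\chi(u_{j-1}(x))-\chi(u_j(x))\big),\qquad j\in[T].$$
At a non-marginal point, $\nabla q_j=0$. There $q_j=2\iota$ if $j$ is the depth, and $q_j=S^{-31}$ otherwise.

**Relay.** Draw $\omega_1,\dots,\omega_m\in\mathbb R^T$ with independent standard Cauchy entries. Put $\beta_{k,j}=\omega_{k,j}/\|\omega_k\|_1$. Set $\beta_{0,0}=\beta_{m+1,T+1}=1$ and all other entries to zero. With $b_{k,j}=\sqrt{|\beta_{k,j}|}$, define read and write vectors
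$$\mathsf r_{k,j}=\sum_{i<j}b_{k-1,i}\,e_{k-1,i,j},\qquad \mathsf w_{k,j}=\mathrm{sign}(\beta_{k,j})\sum_{i>j}b_{k+1,i}\,e_{k,j,i}.$$
They have norm at most 1. For fixed $k$, each of the two families is orthogonal, and
$$\langle\mathsf w_{k,i},\mathsf r_{k+1,j}\rangle=\mathrm{sign}(\beta_{k,i})\,b_{k,i}\,b_{k+1,j}\,1[i<j].\tag{1}$$

Let $v_{k,j}=\mathsf r_{k,j}+\mathsf w_{k,j}$. Define $\psi_k$ by $\psi_k(0)=0$ and $\psi_k'(z)=\min\{z_+,a_k\}$. The objective is
$$F=F_0+\Phi,\qquad \Phi(x)=\sum_{k=1}^m\sum_{j=1}^T\sum_\pm\psi_k\big(\pm\langle v_{k,j},x\rangle-q_j(x)\big).$$
We compare the initial points $0$ and $w_0=\delta\,\mathsf w_{0,0}$ through the 1-Lipschitz function
$$\varphi(x)=\min\{|\langle\mathsf r_{m+1,T+1},x\rangle|,\ a_m\}.$$

Number the queries $x_1,\dots,x_N$ in order of time. Let $t(s)$ be the step of query $s$ and $g_s$ its response. The output is $x_{N+1}$, with $t(N+1)=T+1$.

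**Lemma B.1 (Normal form).** We may replace the algorithm by one with the same error and boundedness that has the following properties.

1. It commutes in law with rigid motions.
2. For any initial points at distance at most $\delta$, the values of $\mathbb E\varphi(x_{N+1})$ differ by at most $\mathrm{Stab}\cdot\delta$ plus an arbitrarily small amount.
3. Its queries and output have the form
$$x_s=w_0+\sum_{t(s')<t(s)}W_{ss'}g_{s'}+\sum_{s'\le s}V_{ss'}z_{s'}.$$
The $z_s$ are independent standard Gaussians. Row $s$ of $(W,V)$ depends only on an independent seed and the Gram matrix of the vectors appearing in these sums.

**Lemma B.2 (Admissibility).** $F$ is convex and 10-smooth, and $x^*$ minimizes it.

**Lemma B.3 (Unperturbed run).** From the initial point $0$, $\mathbb E\varphi(x_{N+1})\le3Z_0\delta/S$.

**Lemma B.4 (Perturbed run).** From the initial point $w_0$, and averaged over $\tau$ and $\beta$, $\mathbb E\varphi(x_{N+1})\ge Z_0\delta/20$.

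*Proof of Theorem 2(a).* By Lemma B.2, both initial points are admissible for every $\tau$ and $\beta$. Lemmas B.1, B.3 and B.4 give $\mathrm{Stab}\ge Z_0/40$. The claim follows because $h_mT=10\cdot2^{17}m^3/A$. ∎

### B.2 Proofs of Lemmas B.1–B.3

*Proof of Lemma B.1.* Draw a Haar orthogonal matrix $O$ and a point $v$ uniform in a very large ball. Run the original algorithm from $v$ in the coordinates $x\mapsto v+O(x-w_0)$. This preserves error and boundedness, and gives property 1.

For a second initial point $u_0$, replace $v$ by $v+O(u_0-w_0)$. The two runs then use the same coordinates, so the original stability bound applies. The replacement changes the law by an arbitrarily small amount in total variation. As $\varphi$ is bounded, property 2 follows.

For property 3, reveal $O$ gradually as an isometry between growing subspaces. Given the revealed part, the remainder is Haar between the orthogonal complements.

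When query $s$ has a new direction, match it with the normalized component of $z_s$ orthogonal to the known span. Match any other new direction of a $z_s$ or $g_s$ with a uniform direction drawn from the seed. In each step, process all queries before the responses. The Gram–Schmidt coefficients in this procedure depend only on the Gram matrix and the seed. ∎

*Proof of Lemma B.2.* We have $\sum_{k,j}v_{k,j}v_{k,j}^\top\preceq4I$, because stages of equal parity occupy orthogonal spaces. Also $\|\nabla q_j\|\le CS^{-3}$ and $\|\nabla^2q_j\|\le CS^{25}$. Almost everywhere,
$$\nabla^2\Phi=\sum\psi_k''\,(\pm v_{k,j}-\nabla q_j)(\pm v_{k,j}-\nabla q_j)^\top-\sum\psi_k'\,\nabla^2q_j ,$$
where at most one sign is active for each $(k,j)$.

The first sum lies between $0$ and $8.5I$. The second is supported on $U$ and has norm at most $1/2$, while $F_0$ has curvature 1 on $U$. Hence $0\preceq\nabla^2F\preceq10I$. Finally, $\Phi\ge0=\Phi(x^*)$. ∎

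*Proof of Lemma B.3.* First run the algorithm on $F_0$ from $0$. This instance is invariant under rotations of $X_k\oplus Y_k$ that fix $x^*$. The squared fraction of $x_s$ lying in $Y_k$ therefore has mean at most $\dim Y_k/(\dim X_k-1)\le S^4/d$.

By Markov's inequality, outside an event of probability $2S^{-9}$, all these fractions are at most $S^{16}/d$ and all $\|x_s\|\le S^{10}$. Every $Y_k$-component then has norm at most $S^{18}/\sqrt d\le\iota$.

In that case $\nabla\Phi$ vanishes at every query, so the runs on $F_0$ and $F$ coincide. Thus $\mathbb E\varphi\le\iota+2S^{-9}a_m\le3Z_0\delta/S$. ∎

### B.3 The perturbed run: Proof of Lemma B.4

Regard $W$ and $V$ as $(N+1)\times(N+1)$ matrices. The matrix $W$ is strictly lower triangular. Define
$$p(h)=(I-hW)^{-1}\mathbf 1,\qquad G_k=(I-h_kW)^{-1}W,\qquad V_k=(I-h_kW)^{-1}V .$$
Let $\eta_s=g_s-\nabla F_0(x_s)$. Solving the recursion of Lemma B.1 gives, on block $k$,
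$$x_s-x^*=p_s(h_k)(w_0-x^*)+\sum_{s'}(G_k)_{ss'}\eta_{s'}+\sum_{s'}(V_k)_{ss'}z_{s'}.\tag{2}$$

For $k\le m$, let $\Sigma_k$ be the Gram matrix of the projections on $E_k\oplus Y_k$ of the $2N+1$ vectors $z_s$ and $\eta_s/\varsigma$, in order of appearance. Let $\mathcal R$ collect all randomness except the $E_k$-components of the noise and of the $z_s$.

By (2), the pair $(\Sigma,\mathcal R)$ recursively determines the coefficients, the norms $\|x_s-w_0\|$, and all coordinates outside the spaces $E_k$. Here we use that $w_0$ lies in a block of zero curvature.

Let $\mathbb P$ be the true law of $(\Sigma,\mathcal R)$. Let $\mathbb Q$ give $\mathcal R$ the same law, but make the $\Sigma_k$ independent Wishart matrices with $n$ degrees of freedom, independent of $\mathcal R$. The same recursion defines all other quantities under $\mathbb Q$.

**Proposition B.5 (Masking).** There is an event $\mathcal E_0$, not involving $\beta$, with $\mathbb Q(\mathcal E_0)\ge0.98$. On this event $d\mathbb P/d\mathbb Q\ge\frac12$ and every $\Sigma_k\succeq\frac n2I$.

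**Proposition B.6 (Response matrices).** There is an event $\mathcal E\subseteq\mathcal E_0$ with $\mathbb Q(\mathcal E)\ge\frac12$. Neither this event, nor the values on it of $W$, $V$ and the depths $j(s)$ of the queries, depend on $\beta$. On $\mathcal E$, the following hold for $0\le k\le m$.

1. No query is marginal, and $j(s)\le t(s)$.
2. Every row of $G_k$ has $\ell_2$ norm at most $Q/\sqrt N$. Hence $\|G_k\|_\infty\le Q$.
3. The $Y_k$-component of the last sum in (2) has norm at most $\iota$.
4. For every query $s$, $\sum_{s':\,j(s')\ge j(s)}|(G_k)_{ss'}|\le S^{-20}$.
5. $|(G_m\cdots G_1\mathbf 1)_{N+1}|\ge\frac12h_m^{-m}$.

**Proposition B.7 (Amplification).** $\mathbb E_{\mathbb Q}[\varphi(x_{N+1})\mid\mathcal E]\ge Z_0\delta/5$.

*Proof of Lemma B.4.* Since $\varphi\ge0$, the three propositions give $\mathbb E_{\mathbb P}\varphi\ge\frac12\cdot\frac12\cdot Z_0\delta/5$. ∎

#### B.3.1 Proof of Proposition B.5

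Under $\mathbb P$, write $\Sigma_k=\Sigma_k^0+\alpha_k\alpha_k^\top$. The Wishart matrix $\Sigma_k^0$ comes from the $E_k$-components, and the rows of $\alpha_k$ are the $Y_k$-components.

Given $\mathcal R$, each row of $\alpha_k$ is determined by earlier leading minors of the matrices $\Sigma_0,\dots,\Sigma_m$. The map $\Sigma^0\mapsto\Sigma$ is therefore a triangular translation, which preserves Lebesgue measure. The Wishart density gives
$$\frac{d\mathbb P}{d\mathbb Q}=\prod_k\det(I-\alpha_k^\top\Sigma_k^{-1}\alpha_k)^{(n-2N-2)/2}\,e^{\|\alpha_k\|_F^2/2}$$
wherever all $\Sigma_k\succ\alpha_k\alpha_k^\top$.

Let $\mathcal E_0$ be the event that

- the $Y$-components of the $z_s$ have total squared norm at most $CN^4$, and
- every $\Sigma_k\succeq(1-\gamma_0)nI$, where $\gamma_0=CN^{3/2}/\sqrt n$.

We have $\mathbb E_{\mathbb Q}\|\Sigma_k/n-I\|_F^2=(2N+1)(2N+2)/n$. Markov's inequality therefore gives $\mathbb Q(\mathcal E_0)\ge0.98$.

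The $Y_k$-component of $\nabla\Phi$ always has norm at most $2\sqrt T a_m\le\varsigma$. So on $\mathcal E_0$ we have $\sum_k\|\alpha_k\|_F^2\le CN^4$.

Put $\theta_k=\|\alpha_k\|_F^2/((1-\gamma_0)n)$. Using $\log(1-x)\ge-x-x^2$ on $[0,\frac12]$,
$$\log\frac{d\mathbb P}{d\mathbb Q}\ge-\sum_k\frac{\|\alpha_k\|_F^2}{2}\cdot\frac{\gamma_0+\theta_k}{1-\gamma_0}\ge-\log2,$$
provided the constant in $n$ is large enough. ∎

#### B.3.2 Proof of Proposition B.6

Define the *bare run* by the recursion under $\mathbb Q$ with the $U$-component of $\nabla\Phi$ omitted. Its coefficients and its $X$- and $U$-coordinates do not depend on $\tau$ or $\beta$. If none of its queries is marginal, it equals the actual run.

Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the following events for the bare run.

- No query is marginal. This fails with probability at most $NT\,S^{-3}\le1/S$.
- In each $U_t$, the $z_s$ and the normalized noise vectors of step $t$ have Gram matrix at least $\frac n2I$.
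- In each $X_k$, the $z_s$ have Gram matrix at least $\frac12(\dim X_k)I$. For $k\in[m]$ we include among these vectors $x_k^*$, rescaled to norm $\sqrt{\dim X_k}$.
- The $U$-components of the $z_s$ have total squared norm at most $S^6$.
- We have $\max_s\|x_s-w_0\|\le100\rho$, and the spaces $X_k$ contribute at most $100\varepsilon$ to $F_0(x_{N+1})$.

The middle three events each fail with probability at most $0.01$, by the second-moment bounds used above. Under $\mathbb P$, the actual run violates the last condition with probability at most $0.02$. By Proposition B.5, imposing it removes at most $0.04$ of further $\mathbb Q$-probability. Hence $\mathbb Q(\mathcal E)\ge\frac12$.

*Items 1–3.* Apply (2) on $E_k\oplus Y_k$. This gives $\frac n2\varsigma^2\|(G_k)_{s\cdot}\|^2\le(100\rho)^2$, proving item 2.

Applying (2) on $X_k$ gives $\|(V_k)_{s\cdot}\|\le S^2/\sqrt d$ for all $k\le m+1$. So the last sum in (2) has norm at most $S^5/\sqrt d\le\iota$ on $Y_k$ and on $U$. This proves item 3.

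On $U_{t(s)}\oplus\dots\oplus U_T$, that sum is the only contribution to $x_s$. Since $\iota<\tau$, we get $j(s)\le t(s)$.

*Item 4.* Assign depth $T+1$ to the output. Call a matrix *ordered* if its $(s,s')$ entry vanishes whenever $j(s')\ge j(s)$. Ordered matrices are nilpotent and form an algebra.

Write $G_{m+1}=H+\Delta$, where $H$ is its ordered part. If $j(s')\ge j(s)$, then $t(s')\ge j(s)$. Therefore
$$\tfrac n2\varsigma^2\|\Delta_{s\cdot}\|^2\le u_{j(s)}(x_s)^2\le\tau^2,\qquad\text{so}\qquad\|\Delta\|_\infty\le4S^{-23}.$$

With $\kappa=h_k-1\in[-1,0]$, we have $G_k=(I-\kappa G_{m+1})^{-1}G_{m+1}$. The matrix $H_k=(I-\kappa H)^{-1}H$ is ordered, and the resolvent identity gives
$$G_k-H_k=(I+\kappa G_k)\,\Delta\,(I+\kappa H_k).$$
Bounding $\|H_k\|_\infty\le Q+\|G_k-H_k\|_\infty$ and rearranging yields
$$\|G_k-H_k\|_\infty\le2(1+Q)^2\|\Delta\|_\infty\le S^{-20}.$$

*Item 5.* Let $P(h)=p_{N+1}(h)$, so that $P(0)=1$. The output's error on the spaces $X_k$ gives
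$$100\varepsilon\ge\sum_{k=1}^m\frac{h_k}4P(h_k)^2\|x_k^*\|^2=2^{11}m\varepsilon\sum_{k=1}^mP(h_k)^2 .$$
By Cauchy–Schwarz, $\sum_{k=1}^m|P(h_k)|\le\frac14$.

The divided difference of $(I-hW)^{-1}$ at $h_0,\dots,h_m$ is $W^m\prod_{k=0}^m(I-h_kW)^{-1}=G_m\cdots G_1$. Hence
$$(G_m\cdots G_1\mathbf 1)_{N+1}=\sum_{k=0}^m\frac{P(h_k)}{\prod_{i\ne k}(h_k-h_i)} .$$
The weight of $P(0)$ has magnitude $\prod_{k=1}^mh_k^{-1}\ge h_m^{-m}$. Relative to it, the weight of $P(h_k)$ has magnitude
$$\prod_{i\in[m]\setminus\{k\}}\frac{i^2}{|i^2-k^2|}=\frac{2(m!)^2}{(m-k)!\,(m+k)!}\le2 .$$
This proves item 5. ∎

#### B.3.3 Proof of Proposition B.7

Condition on everything except $\beta$, within $\mathcal E$. Put $B_k=\mathrm{diag}(\beta_{k,j(s)})_s$. For $0\le l\le k\le m$, define
$$\Pi_{k,l}=G_kB_k\cdots G_{l+1}B_{l+1},\qquad Z=|(\Pi_{m,0}\mathbf 1)_{N+1}|,$$
with $\Pi_{k,k}=I$.

*Size of the ideal output.* The stages are independent and $\mathbb E|\beta_{k,j}|=1/T$. So each row of $\Pi_{k,l}$ has expected $\ell_1$ norm at most $\Gamma^{k-l}$. Let $\mathcal B$ be the event that $\|\Pi_{k,l}\|_\infty\le S^6\Gamma^{k-l}$ for all $l\le k$. A union bound gives $\Pr(\mathcal B^c)\le8S^{-3}$.

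The quantity $(\Pi_{m,0}\mathbf 1)_{N+1}$ is multilinear in $\beta_1,\dots,\beta_m$, and its coefficients sum to $(G_m\cdots G_1\mathbf 1)_{N+1}$. Item 5 and Lemma C.1 give $\mathbb E\log Z\ge\log Z_0$. By Jensen's inequality, $\mathbb E\sqrt Z\ge\sqrt{Z_0}$.

Also $\mathbb E[\sqrt Z;\mathcal B^c]\le(8S^{-3}\Gamma^m)^{1/2}\le\sqrt{Z_0}/2$. Hence
$$\mathbb E[Z;\mathcal B]\ge Z_0/4.\tag{3}$$

*The relay follows the ideal recursion.* By (2), each $Y_k$-component of a query has norm at most $\delta+2Q\sqrt T a_m+\iota\le S^{-31}/2$. So only the terms of $\Phi$ with $j=j(s)$ are active at $x_s$. Write
$$\nabla\Phi(x_s)=\sum_k\phi_{k,s}\,v_{k,j(s)}.$$
Always $|\phi_{k,s}|\le a_k$. Moreover, $\phi_{k,s}$ is within $2\iota$ of $\langle v_{k,j(s)},x_s\rangle$ whenever this inner product has magnitude at most $a_k$.

Define $\hat\phi_{k,s}=\mathrm{sign}(\beta_{k,j(s)})\,b_{k,j(s)}\,\phi_{k,s}$, with a zero entry for the output. Put $y_0=\delta\mathbf 1$ and $y_k=G_k\hat\phi_k$. Equations (1) and (2) give
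$$\big|\langle v_{k,j(s)},x_s\rangle-b_{k,j(s)}\,y_{k-1,s}\big|\le4S^{-20}a_{k+1}+2\iota .\tag{4}$$
To see this, note that the $z$'s contribute at most $2\iota$. The rest of the difference consists of at most four sums:

- the stage $k-1$ terms excluded by the indicator in (1);
- the stage $k$ terms in $Y_{k-1}$;
- the stage $k$ terms in $Y_k$;
- the stage $k+1$ terms in $Y_k$.

Each involves only indices with $j(s')\ge j(s)$, so item 4 applies.

We show by induction on $k$ that, on $\mathcal B$,
$$\|y_k-\delta\,\Pi_{k,0}\mathbf 1\|_\infty\le S^{-3}\Gamma^k\delta .\tag{5}$$
The case $k=0$ is immediate. If (5) holds for $k-1$, then (4) gives $|\langle v_{k,j(s)},x_s\rangle|\le a_k$. Thus $\hat\phi_k=B_ky_{k-1}+\zeta_k$, where
$$\|\zeta_k\|_\infty\le4S^{-20}a_{k+1}+4\iota\le S^{-11}\Gamma^k\delta .$$
Unrolling gives $y_k-\delta\,\Pi_{k,0}\mathbf 1=\sum_{l=1}^k\Pi_{k,l}G_l\zeta_l$. Its norm is at most $mS^6QS^{-11}\Gamma^k\delta$, which proves (5).

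Finally, $\langle\mathsf r_{m+1,T+1},x_{N+1}\rangle$ is within $\iota$ of $y_{m,N+1}$. On $\mathcal B$ its magnitude is below $a_m$, so
$$\varphi(x_{N+1})\ge\delta Z-2S^{-3}\Gamma^m\delta\ge\delta Z-2S^{-2}Z_0\delta .$$
Together with (3), this proves the proposition. ∎

### B.4 Identically distributed samples: Proof of Theorem 2(b)

Let $M=1$, and remove block $m+1$. Take $Y_k=\mathrm{span}(e_k)$, $v_k=e_{k-1}+e_k$, $w_0=\delta e_0$ and $\varphi(x)=\min\{|\langle e_m,x\rangle|,a_m\}$.

Each sample consists of $F_0$, the linear Gaussian noise term, and, independently for each $k\in[m]$ with probability $1/T$, the term
$$\sum_\pm\psi_k(\pm\langle v_k,x\rangle-2\iota).$$
These samples are identically distributed, convex and 10-smooth. Their variance is at most $\sigma^2$, and $x^*$ minimizes their mean.

Lemma B.3, Proposition B.5 and items 2, 3 and 5 of Proposition B.6 hold with the same proofs. The inclusion indicators take the place of $\beta$.

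With probability at least $e^{-m}$, each stage $k$ appears in exactly one sample $s_k$. Condition on this. The $s_k$ are then independent and uniform on $[T]$. Let $B_k$ be the coordinate projection on $s_k$, and define $\Pi_{k,l}$, $Z$ and $\mathcal B$ as before. Again $\Pr(\mathcal B^c)\le8S^{-3}$.

Item 5 gives $\mathbb EZ\ge\frac12(Th_m)^{-m}\ge Z_0$. Item 2 gives $\mathbb EZ^2\le\Gamma^{2m}$. By Cauchy–Schwarz, $\mathbb E[Z;\mathcal B]\ge Z_0/2$.

If $Z\ne0$, then $s_1<\dots<s_m$. In that case (4) holds at $s=s_k$ with $b_{k,j(s)}$ replaced by 1, since no force of stage $k$ or $k+1$ precedes $s_k$. The proof of (5) is unchanged.

The perturbed run therefore has $\mathbb E\varphi\ge e^{-m}Z_0\delta/20$. By the choice of $S$ and Lemma B.3, $\mathrm{Stab}\ge e^{-m}Z_0/40$. Decreasing $c_0$ absorbs the factor $e^{-m}$. ∎

### B.5 Proof of Corollary 3

Put $\Lambda=\rho\log d$ and $A=\frac{LD}{\rho\sigma}\sqrt{M/T}\le T$. The algorithm's error is $LD^2/(AT)$. If the constant $C$ in the hypothesis is large enough, then
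$$A^2\Lambda^{3C_0}\le A^{2+\gamma},\qquad c_0A/\Lambda^4\ge A^{1-\gamma/2}.$$

Since $\mathrm{Stab}\ge1$, we may assume $d\ge(MT)^{C_0+3}$. Let $m\ge1$ be the largest integer with $A^{(2+\gamma)m}\le d/(MT)^{C_0}$. Both $m$ and $\log(eT)$ are at most $\log d$, so Theorem 2 applies. It gives
$$\mathrm{Stab}\ge A^{(1-\gamma/2)m}\ge\big(A^{(2+\gamma)m}\big)^{(1-\gamma)/2}\ge\big(d/(MT)^{C_0+3}\big)^{(1-\gamma)/2}.\qquad∎$$

## C Helper Lemma

**Lemma C.1.** Let $\omega_1,\dots,\omega_m\in\mathbb R^T$ have independent standard Cauchy entries. Let $H$ be a nonzero multilinear form, and let $\|H\|_1$ be the sum of the absolute values of its coefficients. Then
$$\mathbb E\log|H(\omega_1,\dots,\omega_m)|\ge\log\|H\|_1,\qquad \mathbb E\log\|\omega_k\|_1\le\log\big(e^4T\log(e^2T)\big).$$

*Proof.* Write $H=\sum_j\omega_{m,j}H_j(\omega_1,\dots,\omega_{m-1})$, omitting zero forms $H_j$. Given the first $m-1$ vectors, this is a standard Cauchy variable times $\sum_j|H_j|$.

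A standard Cauchy variable $X$ has $\mathbb E\log|X|=0$. Convexity of log-sum-exp then gives
$$\mathbb E\log|H|=\mathbb E\log\sum_j|H_j|\ge\log\sum_j\exp(\mathbb E\log|H_j|).$$
The first claim follows by induction on $m$.

For the second, let $p=1-1/\log(e^2T)$. Then $\mathbb E|X|^p=1/\cos(\pi p/2)\le\log(e^2T)$. By Jensen's inequality and subadditivity of $x^p$,
$$\mathbb E\log\|\omega_k\|_1\le p^{-1}\log\big(T\log(e^2T)\big)\le\log\big(T\log(e^2T)\big)+4.\qquad∎$$
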